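# What Any Server Can Achieve With Weighted Sharpness-Aware Clients: Optimal Error Floors and a Threshold at Weight 1/3 for Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedASAM combines a weighted sharpness-aware update on the clients with momentum aggregation on the server. This paper determines how far its stationarity guarantee can be improved by any server, when smooth client losses are accessed only through their exact update directions, with fixed sharpness weight β and radius φ. For at least seven nonconvex clients with bounded gradients, we find the optimal error floor up to a universal constant. It is positive for every β > 0, and plain averaging attains its order. For at least two convex clients, with no gradient bound, the answer changes abruptly at β = 1/3. From this weight on, no server can guarantee a gradient norm below Lφ/28, where L is the smoothness constant. Below it, the floor is zero: the server can recover each client's true gradient to any accuracy. The number of queries is independent of the dimension, although our bound on it is exponential in a power of the inverse accuracy.**

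***Index Terms*—Federated learning, sharpness-aware minimization, lower bounds, identifiability.**

## I. Introduction

Federated fault detection trains one model on data from factories whose operating conditions differ. For this task, Li et al. [1] proposed FedASAM. Each client mixes its ordinary gradient with the perturbed gradient of sharpness-aware minimization (SAM) [2], in a proportion set by a weight β. The server applies momentum to the resulting updates. With exact gradients, the stationarity bound stated in [1, Theorem 1] can be made arbitrarily small at any fixed weight and radius.

However, SAM with a fixed radius can stop at nonstationary points [3], and the same is true of FedASAM (Section IV-A). Such an example concerns only one iteration. The bias of a client is determined by that client's own loss, so a better server might infer the bias from earlier rounds and remove it.

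This paper therefore keeps the client rule of [1] and allows the server to be arbitrary. The question becomes how much information about a loss survives in its weighted update.

The main contributions are as follows.

1. For at least seven smooth nonconvex clients with bounded gradients, we determine the optimal floor over all servers, up to a constant independent of all parameters.
2. For smooth convex clients and β ≥ 1/3, we construct two federations with different minimizers and identical client updates at every point. This range includes standard SAM (β = 1/2) and the value β = 0.6 used in [1].
3. For smooth convex clients and β < 1/3, we recover the true gradient from exact updates with a dimension-free number of queries. The threshold 1/3 is therefore exact.

## II. Related Works

### A. Sharpness-Aware Minimization

Foret et al. introduced SAM [2]. Zhao et al. mixed the plain and perturbed gradients [4], and Yue et al. introduced the weighting that FedASAM uses [5]. Si and Yun proved that fixed-radius SAM can have a floor of order $L\phi$, both for nonconvex losses and for convex stochastic problems [3]. Adly and Le determined the floors of a family of normalizations [6]. These lower bounds follow the trajectory of a specified method, so they leave open whether other processing of the same directions could succeed.

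### B. Federated Sharpness-Aware Learning

Caldarola et al. and Qu et al. applied SAM on the clients [7], [8]. Dai et al. added control variates [9]. Our lower bounds cover every momentum or control-variate correction computed from the local directions. They do not cover methods that change the perturbation itself, such as that of Xiao et al. [10].

### C. Optimization With Biased Gradients

Ajalloeian and Stich analyzed descent with bounded gradient bias [11], and Shyam and Bullins gave corresponding lower bounds [12]. There the adversary chooses the bias separately from the loss. Here the loss determines the bias, and Theorem 3 shows that this can eliminate the floor altogether.

Our lower bounds use Le Cam's two-point method. The recovery algorithm adapts Haugazeau's projection scheme [13]. In one dimension, the threshold is the familiar invertibility condition for a first-order moving-average filter. We know of no earlier work that decides when SAM directions determine the gradient.

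## III. Proposed Method

### A. Preliminaries

There are $K$ clients with losses $f_i$ on a Euclidean space, and $F=K^{-1}\sum_i f_i$. Fix $\phi>0$ and $0<\beta<1$, and put $\lambda=\beta/(1-\beta)$.

*Definition 1:* The *direction* of a loss $f$ is

$$G_f(\theta)=(1-\lambda)\nabla f(\theta)+\lambda\nabla f\left(\theta+\phi\frac{\nabla f(\theta)}{\|\nabla f(\theta)\|}\right).\tag{1}$$

As in [3], the perturbation is zero when $\nabla f(\theta)=0$.

A full-batch local step of FedASAM is $\theta\leftarrow\theta-\eta_lG_{f_i}(\theta)$ [1, Eq. (7)].

### B. Problem Formulation

*Definition 2:* A *server rule* is a possibly randomized procedure that adaptively makes finitely many queries $(i,\theta)\mapsto G_{f_i}(\theta)$ and outputs a point $\hat\theta$. It knows the parameters of the problem class. The *floor* $\mathcal E$ of a class is the infimum of all $\epsilon$ with the following property: for every $D$, some rule with a bounded number of queries achieves $\mathbb E\|\nabla F(\hat\theta)\|\le\epsilon$ on all federations in the class with $F(0)-\inf F\le D$.

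Such a rule can simulate any number of local steps, any learning rates and any momentum. Conversely, one round with one local step implements a query.

Our upper bounds use a standard estimate. Suppose $F$ is $L$-smooth, $\theta^0=0$, and $\theta^{t+1}=\theta^t-v^t/L$ with $\|v^t-\nabla F(\theta^t)\|\le\epsilon$. Each step lowers $F$ by at least $(\|\nabla F(\theta^t)\|^2-\epsilon^2)/(2L)$, so

$$\frac1T\sum_{t<T}\|\nabla F(\theta^t)\|^2\le\frac{2LD}{T}+\epsilon^2.\tag{2}$$

Returning a random iterate shows that $\epsilon$-accurate gradients give $\mathcal E\le\epsilon$.

### C. Gradient Recovery Algorithm

Let $f$ be convex and $L$-smooth, and let $\beta<1/3$, so that $\lambda<1/2$. Replacing $f$ by $f(\phi x)/(L\phi^2)$ makes $L=\phi=1$. Write

$$g=\nabla f,\quad r=\|g\|,\quad u=g/r,\quad y(x)=x+u(x),\quad q=\frac{\lambda}{1-\lambda}=\frac{\beta}{1-2\beta}<1.$$

A query of $G=G_f$ reveals

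$$b(x):=\frac{G(x)}{1-\lambda}=g(x)+q\,g(y(x)).\tag{3}$$

The server cannot simply iterate (3), because the point $y(x)$ depends on the unknown gradient. Algorithm 1 combines two operations to overcome this.

*1) Pulling Back From Larger Gradients:* By (3), $u(x)$ minimizes $qf(x+z)-\langle b(x),z\rangle$ over the unit ball. The routine Pull solves this problem while requesting gradients only where the loss is at least $f(y(x))$, provided $r(x)$ is not too small. If the gradient changes appreciably between $x$ and $y(x)$, these points have appreciably larger gradient norms. This permits an induction on the gradient norm.

*2) Refining a Slowly Changing Gradient:* If the gradient changes little, $G(x)$ is already a good estimate. The routine Estimate improves it by treating length and direction separately. This step contracts because $q<1$.

For a target accuracy $\epsilon\in(0,1)$, set

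$$\varrho=\frac{q\epsilon^2}{8},\quad \chi=1-q,\quad M=\frac{8}{\chi\varrho},\quad \alpha=\frac{\chi^2\varrho^2}{256},\quad \sigma=1-\frac{\chi\varrho}{4},$$

$$\zeta=\frac{\lambda^2\alpha^2}{3},\qquad \nu=\frac{\zeta^2\varrho}{4},\qquad N=\left\lceil\frac1{\nu(1-\sigma)}\right\rceil.$$

**Algorithm 1** Recovery of $g(x)$ to accuracy $\epsilon$

```
Main(x):
  if λ ≤ ε or ‖G(x)‖ ≤ ε: return G(x)
  η ← ε²/9
  return Pull(x, η, Recover(·, ϱ, η²/8))

Pull(x, η, O):                  // O estimates gradients
  C ← closed unit ball
  repeat
    z  ← projection of b(x)/ϱ onto C
    p  ← b(x) − q·O(x+z)
    z⁺ ← projection of z+p onto the unit ball
    if ‖z⁺−z‖ ≤ η: return p
    C ← C ∩ {v : ‖z⁺−v‖² ≤ ‖z−v‖² + η²/2}

Recover(x, R, δ):               // requires r(x) ≥ (1+ν)R
  R ← max{R, (‖G(x)‖−1)/(1+ν)}
  δ_k ← δ(ϱ²/12)^k for k = 0,…,N
  m ← least integer with (1+M)(N+3)σ^m ≤ δ_N
  define O_N(v) = s·z, where (s,z) = Estimate(v, R, m)
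  define O_k(v) = Pull(v, ϱδ_k/6, O_{k+1}) for k < N
  return O_0(x)

Estimate(x, R, m):              // a_m = σ^m·min{α, 1/R}
  if R < 1/α and ‖G(x)‖ > (1+ζ)R:
    δ ← ϱa_m/2;  R⁺ ← R(1+2ν)/(1+ν)
    p ← Pull(x, ϱδ/6, Recover(·, R⁺, ϱ²δ/12))
    return (‖p‖, p/‖p‖)
  if m = 0: return (‖G(x)‖, G(x)/‖G(x)‖)
  (s, z)   ← Estimate(x, R, m−1)
  (s′, z′) ← Estimate(x+z, R, m−1)
  p ← b(x) − q·s′z′
  return (‖p‖, (z+p)/‖z+p‖)
```

### D. Theoretical Analysis

*Assumption 1 (Smoothness):* Every $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2 (Bounded Gradients):* $\|\nabla f_i\|\le B$ everywhere, for every $i$.

*Assumption 3 (Convexity):* Every $f_i$ is convex.

With exact gradients, Assumptions 1 and 2 imply the assumptions of [1], with variance $\Gamma=0$ and second moment $\Omega=B^2$. The following results hold in every dimension.

**Theorem 1:** Let $K\ge7$ and $\Lambda=\min\{\lambda L\phi,\lambda B,B\}$. For the class defined by Assumptions 1 and 2,

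$$\Lambda/416\le\mathcal E\le2\Lambda.$$

FedASAM with one local step and no momentum achieves the upper bound. Moreover, for every sufficiently large $D$, the class contains two federations with convex global losses and initial gap $D$, such that every rule has $\mathbb EF(\hat\theta)-\inf F\ge D$ on one of them.

Thus aggregation can improve the worst-case floor by at most a constant factor, and it cannot guarantee any decrease of the loss. The weighted objective in [1, Eq. (5)] lies between $F$ and $F+\lambda\phi B$. Its expected excess is therefore at least $D-\lambda\phi B$ on the same instance. The proof is in Appendix A.

**Theorem 2:** Let $K\ge2$ and $\beta\ge1/3$. For the class defined by Assumptions 1 and 3,

$$L\phi/28\le\mathcal E\le\lambda L\phi.$$

If $\beta>1/3$, the same bounds hold when Assumption 2 is added with $B\ge L\phi/(1-|1-1/\lambda|)$.

**Theorem 3:** Let $\beta<1/3$, and consider the class defined by Assumptions 1 and 3.

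(a) For every client, point and $\epsilon\in(0,1)$, Algorithm 1 returns the true gradient within $\epsilon L\phi$. It uses at most

$$\exp\left(C\,[\epsilon(1-3\beta)]^{-C}\right)$$

queries, where $C$ is a universal constant. Consequently $\mathcal E=0$.

(b) If $K\ge2$, every rule with at most $Q\ge1$ queries has $\mathbb E\|\nabla F(\hat\theta)\|\ge q^{2Q}L\phi/56$ on some federation with initial gap at most $L\phi^2$.

The convex floor therefore jumps from zero to order $L\phi$ at $\beta=1/3$. Part (b) shows that the cost of any fixed accuracy below $L\phi/56$ diverges as $\beta$ approaches the threshold. Appendix B proves Theorems 2 and 3(b), and Appendix C proves Theorem 3(a).

## IV. Example Study

### A. A Run That Never Moves

Give every client the same scalar loss, whose derivative is compactly supported and $L$-Lipschitz, with $f'(0)=\lambda L\phi$ and $f'(\phi)=(\lambda-1)L\phi$. Then $G_f(0)=0$. Started at zero with an empty momentum buffer, FedASAM stays at gradient norm $\lambda L\phi$.

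For $\Gamma=0$, the bound printed in [1, Theorem 1] tends to zero when $\eta_l\to0$ and $\eta_lT\to\infty$. That bound therefore needs an additional bias term. This example is a weighted version of the obstruction in [3].

### B. The Threshold in One Dimension

For a convex scalar loss, $f'(x)$ and $G_f(x)$ have the same sign. The server thus knows the points $x_k=x+k\phi\operatorname{sgn}G_f(x)$. For $\beta<1/3$, iterating (3) gives

$$f'(x)=(1+q)\sum_{k=0}^{Q-2}(-q)^kG_f(x_k)+(-q)^{Q-1}f'(x_{Q-1}).$$

Replacing the last derivative by $G_f(x_{Q-1})$ leaves an error of at most $q^QL\phi$. In one dimension, logarithmically many queries suffice.

### C. The Weight β = 0.6

Here $\lambda=3/2$, and on a half-line where $f'>0$ the direction is $\frac32f'(x+\phi)-\frac12f'(x)$. A small change to $f'$ is invisible if it is repeated one radius further on at one third of its size, and so on indefinitely. Theorem 2 places the floor between $L\phi/28$ and $3L\phi/2$, even for convex clients with gradients bounded by $3L\phi/2$.

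## V. Conclusion

For smooth nonconvex clients with bounded gradients and $K\ge7$, no server improves the floor of plain FedASAM by more than a constant factor. For smooth convex clients and $K\ge2$, a server can remove the floor exactly when $\beta<1/3$.

The recovery algorithm needs exact directions and is not practical. Three questions remain open: whether polynomially many queries suffice, how the convex floor grows as $\beta\to1$, and what happens at $\beta=1/3$ for convex clients with bounded gradients. The results concern optimization and make no claim about the detection accuracies reported in [1].

## Appendix A: Proof of Theorem 1

All lower-bound instances depend on one coordinate, so they embed in every dimension. For a scalar derivative $g$, write (1) at radius one as

$$\mathcal Tg(x)=(1-\lambda)g(x)+\lambda g(x+\operatorname{sgn}g(x)).$$

Put $\bar\lambda=\max\{1,\lambda\}$ and $\kappa=1-1/\lambda$.

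**Lemma 1:** There are $n\in\{5,6\}$, constants $c^\pm$, and 4-Lipschitz functions $g^\pm$ with $|g^\pm|\le2\bar\lambda$ and $\mathcal Tg^+=\mathcal Tg^-$, such that

$$\sum_{j=0}^{n-1}g^\pm(x+j/2)\equiv c^\pm,\qquad |c^\pm|\le3\bar\lambda,\qquad \lambda/4\le c^+-c^-\le\lambda.$$

*Proof:* Let $\tau(x)=\max\{1-2|x|,0\}$, so that $\sum_{j\in\mathbb Z}\tau(x+j/2)=1$.

*Case $\lambda<1$.* Put $\mu=1-\lambda$ and define two sequences of period three by

$$(a_0^+,a_1^+,a_2^+)=(1,\ 1+\mu^3-\lambda^2\mu,\ \lambda\mu^2/2),$$

$$(a_0^-,a_1^-,a_2^-)=(1-\lambda^3,\ 1+\mu^3,\ -\lambda\mu^2/2).$$

All entries have absolute value at most two, and all except $a_2^-$ are positive. Let $g^\pm(x)=\sum_ka_k^\pm\tau(x-k)$. For $|t|\le1/2$,

$$\mathcal Tg^\pm(k+t)=\left(\mu a_k^\pm+\lambda a^\pm_{k+\operatorname{sgn}a_k^\pm}\right)\tau(t).$$

The difference $h=a^+-a^-=\lambda(\lambda^2,-\lambda\mu,\mu^2)$ satisfies

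$$\mu h_0+\lambda h_1=0,\qquad \mu h_1+\lambda h_2=0,\qquad \mu h_2+\lambda(a_0^+-a_1^-)=0.$$

These identities give $\mathcal Tg^+=\mathcal Tg^-$. With $n=6$, we have $c^\pm=a_0^\pm+a_1^\pm+a_2^\pm\in[0,3]$ and $c^+-c^-=\lambda(1-3\lambda\mu)\in[\lambda/4,\lambda]$.

*Case $\lambda\ge1$.* Define

$$\Phi(x)=\sum_{l\in\mathbb Z}\tau(x-5l/2),\qquad g^-=-\Phi,\qquad g^+(x)=\sum_{k\ge1}\kappa^k\Phi(x-k).$$

Whenever $\Phi(x)>0$, we have $\Phi(x-1)=0$. Hence $\mathcal Tg^-=(\lambda-1)\Phi$. If $\lambda=1$, then $g^+=0$ has the same image.

If $\lambda>1$, then $g^+$ is affine between consecutive points of $\frac12\mathbb Z$. Its values at those points have the form $\kappa^k/(1-\kappa^5)$ with $1\le k\le5$. It is therefore positive and 2-Lipschitz, and

$$\mathcal Tg^+(x)=\lambda\left(g^+(x+1)-\kappa g^+(x)\right)=(\lambda-1)\Phi(x).$$

With $n=5$, we have $c^-=-1$, $c^+=\lambda-1$ and $0\le g^+\le\lambda-1$. ∎

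*Proof of Theorem 1:* The bias of (1) is at most $\lambda\min\{L\phi,2B\}$, and $\|\nabla F\|\le B$ everywhere. Estimate (2) gives the upper bound.

For the lower bound, let $A=\frac14\min\{L\phi,B/\bar\lambda\}$, $H=A(c^+-c^-)/2$ and $0<s\le L$. Form a group of $n+1\le7$ clients. The first $n$ have derivatives $Ag^\pm(\theta/\phi+j/2)$ for $0\le j<n$. The last has derivative

$$\operatorname{clip}_{[-2H,2H]}(s\theta)-A(c^++c^-)/2.$$

Take $\lfloor K/7\rfloor$ such groups, and give all remaining clients zero loss. Lemma 1 shows that Assumptions 1 and 2 hold, and that the two signs give identical answers to every query. With $w=\lfloor K/7\rfloor/K\ge1/13$,

$$F_\pm'(\theta)=w\left(\operatorname{clip}_{[-2H,2H]}(s\theta)\pm H\right).$$

The output of a rule has the same distribution under both signs. At every point,

$$\tfrac12\left(|F_+'|+|F_-'|\right)\ge wH\ge\lambda A/104=\Lambda/416.$$

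This proves the lower bound.

Both global losses are convex, with initial gap $D=wH^2/(2s)$. This gap takes every sufficiently large value as $s$ decreases. The sum $F_++F_-$ is minimized at zero, so the average of the two excess losses is at least $D$ at every point. ∎

## Appendix B: Proofs of Theorems 2 and 3(b)

Normalize $L=\phi=1$. Let $t(x)=\max\{\min\{x,1-x\},0\}$ and $\ell(x)=\operatorname{clip}_{[0,1]}(x)$.

*Proof of Theorem 2:* The upper bound follows from (2). Since $\beta\ge1/3$, we have $|\kappa|\le1$. With $0^0=1$, define

$$g^\pm(x)=\frac12\sum_{k\ge0}|\kappa|^k\ell(x-k)\pm h(x),\qquad h(x)=\frac14\sum_{k\ge0}\kappa^kt(x-k).$$

Both functions have slopes in $[0,1]$, vanish for $x\le0$, and are positive for $x>0$. For $x>0$,

$$\mathcal Tg^+(x)-\mathcal Tg^-(x)=2\lambda\left(h(x+1)-\kappa h(x)\right)=0.$$

Their directions therefore agree everywhere.

Pair a client of derivative $g^\pm$ with one of derivative $\ell-3/4$. Use $\lfloor K/2\rfloor$ pairs and, if needed, one zero client. Then $F_\pm'=w(c\pm h)$, where $1/3\le w\le1/2$, $c(x)=\frac32(x-\frac12)$ on $[0,1]$, and $|c|\ge3/4$ elsewhere. Both minimizers lie in $[0,1]$, and both initial gaps are at most one.

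If $|x-\frac12|\ge1/14$, then $|c(x)|\ge3/28$. Otherwise $h(x)\ge3/28$. Hence

$$\tfrac12\left(|F_+'|+|F_-'|\right)=w\max\{|c|,|h|\}\ge1/28\tag{4}$$

everywhere, which proves the lower bound. If $|\kappa|<1$, all client derivatives are bounded by $1/(1-|\kappa|)$. ∎

*Proof of Theorem 3(b):* Now $\kappa=-1/q$. For $1\le n\le2Q$, replace $g^\pm$ by

$$g_n^\pm(x)=\frac x2\pm\frac{q^{2Q}}4\sum_{k=0}^n\kappa^kt(x-k).$$

These functions have slopes in $[1/4,3/4]$ and the sign of $x$. Their directions agree with that of the baseline derivative $x/2$ outside $(n,n+1)$. The argument for (4) now gives the bound $q^{2Q}/28$.

Fix the random seed and run the rule on the baseline federation. At least $Q$ of the $2Q$ intervals receive no query. For each such $n$, both signs produce the baseline output. Averaging over $n$, the sign and the seed gives an error of at least $q^{2Q}/56$. ∎

## Appendix C: Proof of Theorem 3(a)

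We use the notation of Section III-C, with $u=0$ where $g=0$. A convex 1-smooth function satisfies [14, Theorem 2.1.5]

$$\langle g(v)-g(x),v-x\rangle\ge\|g(v)-g(x)\|^2,\tag{5}$$

$$f(v)\ge f(x)+\langle g(x),v-x\rangle+\tfrac12\|g(v)-g(x)\|^2.\tag{6}$$

Define

$$d(x)=g(y(x))-g(x),\qquad \pi(x)=f(y(x))-f(x),$$

$$U(x)=\{v:\|v-x\|\le1,\ f(v)\ge f(y(x))\},\qquad S(x)=\frac1N\Big(f(x)-\min_{\|v-x\|\le N}f(v)\Big).$$

The slope $S$ is a lower bound on $r$ that changes little under an inexact ascent step. We omit the argument $x$ when it is clear.

**Lemma 2:**

(a) $\|d\|\le1$ and $r^2+\lambda^2\|d\|^2\le\|G\|^2\le(r+\lambda\|d\|)^2$.

(b) $\pi\ge r+\|d\|^2/2$, and $r(x+z)\ge f(x+z)-f(x)$ for $\|z\|\le1$.

(c) $S\le r$. If $r>0$, $\|z\|=1$ and $\|z-u\|\le a\le1$, then $S(x+z)\ge(1-a/N)S(x)$.

(d) If $x_{k+1}\in U(x_k)$ for $0\le k<N$, then $r(x_k)$ is nondecreasing and $S(x_N)\ge r(x_0)$.

*Proof:* We have $G=g+\lambda d$, and (5) gives $\langle d,g\rangle\ge0$. Together with smoothness, this proves (a). Part (b) and the inequality $S\le r$ follow from (6) and convexity.

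For (c), let $v$ attain the minimum in $S(x)$. The point $(x+z+Nv)/(N+1)$ is within distance $N$ of $x+z$. By convexity,

$$S(x+z)\ge\frac{f(x+z)-f(v)}{N+1}\ge\frac{NS(x)+r(1-a^2/2)}{N+1}\ge(1-a/N)S(x).$$

For (d), part (b) gives $r(x_{k+1})\ge f(x_{k+1})-f(x_k)\ge r(x_k)$. Sum over $k$ and use $\|x_N-x_0\|\le N$. ∎

For any $z$, put $w=g(x+z)-g(y)$. Since $q\le1$, (5) gives

$$\|z-u-qw\|^2\le\|z-u\|^2-q^2\|w\|^2.\tag{7}$$

**Lemma 3 (Pull):** Let $r(x)>0$ and $0<\eta\le1$. In each of the following cases, Pull$(x,\eta,O)$ makes at most $49/(\varrho\eta^2)$ calls to $O$, all in the stated set.

(i) If $r\ge\varrho$ and $O$ has error at most $\delta=\varrho\eta/2$ on $U(x)$, the output is within $6\eta/\varrho$ of $g(x)$.

(ii) If $O$ has error at most $\delta=\eta^2/8$ on $\{v:r(v)\ge\pi(x)-\varrho/q\}$, the output is within $3\sqrt\eta$ of $g(x)$.

*Proof:* Each cut is a half-space, so $C$ is closed and convex. We show by induction that $u\in C$. Put $o=b/\varrho$.

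*Location of the call.* If $u\in C$, then $\|z-o\|\le\|u-o\|$. Expanding gives $\langle b,z-u\rangle\ge-\varrho(1-\|z\|)$. By convexity and (3),

$$q\left(f(x+z)-f(y)\right)\ge\langle b-g,z-u\rangle\ge(r-\varrho)(1-\|z\|).$$

With Lemma 2(b), this places $x+z$ in the stated set. Thus $p=g-qw-qe$ with $\|e\|\le\delta$.

*Validity of the cut.* The projection satisfies $\langle z+p-z^+,z^+-u\rangle\ge0$. Also $\langle g,u-z^+\rangle\ge\frac r2\|z^+-u\|^2$, because $\|z^+\|\le1$. These two facts and (7) give

$$(1+r/2)\|z^+-u\|\le\|z-u-qw\|+\delta\le\|z-u\|+\delta.\tag{8}$$

In case (i), Cauchy–Schwarz yields $\|z^+-u\|^2\le\|z-u\|^2+2\delta^2/r$. In case (ii), both distances are at most two, so $\|z^+-u\|^2\le\|z-u\|^2+4\delta$. The added term is at most $\eta^2/2$ in both cases. Hence the cut retains $u$.

*Number of calls.* When a cut is made, $t=z^+-z$ has norm greater than $\eta$. Every retained point $v$ satisfies $\langle t,v-z\rangle\ge\|t\|^2/4$, so $\|v-z\|\ge\eta/4$. By the projection inequality, $\|z-o\|^2$ increases by at least $\eta^2/16$ at the next iteration. Its total increase from the first iterate $z_0$ is at most

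$$\|u-o\|^2-\|z_0-o\|^2\le1+\frac2\varrho\left(\|b\|-\langle b,u\rangle\right)\le\frac3\varrho.$$

The last step holds because $b=(1+q)g+qd$ has a nonnegative component along $u$ and an orthogonal component of norm at most one. There are therefore at most $48/(\varrho\eta^2)$ cuts.

*Accuracy.* At termination, $\|z^+-z\|\le\eta$. In case (i), (8) gives $\frac r2\|z^+-u\|\le2\eta$. Hence $\|p-g\|\le\|z-u\|+\delta\le6\eta/\varrho$.

In case (ii), (8) gives $\|z-u-qw\|\ge\|z-u\|-\eta-\delta$. Then (7) gives $q^2\|w\|^2\le4(\eta+\delta)$, and $\|p-g\|\le3\sqrt\eta$. ∎

Call $(s,z)$ an *$a$-estimate at $x$* if

$$\|z\|=1,\qquad\|z-u(x)\|\le a,\qquad|s-r(x)|\le Ma\,r(x).$$

Such an estimate satisfies $\|sz-g\|\le(1+M)ar$. Conversely, if $r>0$, $a\le1$ and $\|p-g\|\le ar/2$, then $(\|p\|,p/\|p\|)$ is an $a$-estimate.

**Lemma 4 (Refinement):** Suppose $r\ge\varrho$, $\|d\|\le\alpha r$ and $a\le\alpha$. Let $(s,z)$ and $(s',z')$ be $a$-estimates at $x$ and $x+z$, respectively. Put $p=b(x)-qs'z'$. Then $(\|p\|,(z+p)/\|z+p\|)$ is a $\sigma a$-estimate at $x$.

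*Proof:* Let $g',r',u'$ denote the values at $x+z$, and let $P$ be the projection orthogonal to $u$. Put $\omega=2\alpha/\varrho$. Then $M\omega=\chi/16$, $M\alpha\le\chi/32$ and $\omega\le\chi/128$.

We have $\|g'-g\|\le a+\alpha r\le\omega r$. Consequently $r'\le(1+\omega)r$ and $\|Pu'\|\le\omega$. The error

$$e=s'z'-g'=s'(z'-u')+(s'-r')u'$$

therefore satisfies

$$\|e\|\le(1+M)(1+\omega)ra,\qquad\|Pe\|\le r'a(1+M\alpha+M\omega)\le(1+\chi/8)ra.$$

*Length.* Since $p=g-qw-qe$ and $\|w\|\le a\le ra/\varrho$,

$$\big|\|p\|-r\big|\le(qM+3/\varrho)ra=(1-5\chi/8)Mra\le\sigma Mra.$$

*Direction.* Write $z+p=(1+r)u+(z-u-qw)-qe$. By (7), the middle term has norm at most $a$. The component of $z+p$ orthogonal to $u$ thus has norm at most $a[1+(1-7\chi/8)r]$.

Since $a\le\chi r/256$ and $\|e\|\le\chi r/16$, the component along $u$ is at least $1+(1-\chi/8)r$. The distance between unit vectors at an acute angle is at most the tangent of that angle. The new direction error is therefore at most

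$$a\,\frac{1+(1-7\chi/8)r}{1+(1-\chi/8)r}\le a\left(1-\frac{3\chi r}{4(1+r)}\right)\le\sigma a.\qquad∎$$

**Lemma 5 (Recover):** If $R\ge\varrho$, $r(x)\ge(1+\nu)R$ and $0<\delta\le1$, then Recover$(x,R,\delta)$ returns $g(x)$ within $\delta$. It makes at most $(2/\delta)^{W}$ queries, where $W$ is a universal polynomial in $1/\varrho$, $1/\chi$ and $1/\lambda$.

*Proof:* Induct on the number of multiplications by $(1+2\nu)/(1+\nu)$ needed to bring $R$ to at least $1/\alpha$. When this number is zero, there is no nested call to Recover. The first line of Recover can only increase $R$. By Lemma 2(a), it preserves the hypothesis and ensures $r(x)\le2R+1$.

*Step 1: Correctness of Estimate.* Put $R_m=R(1+\nu-\nu\sigma^m)$. We show by induction on $m$ that Estimate$(v,R,m)$ returns an $a_m$-estimate whenever $S(v)\ge R_m$. In this step, $r,d,\pi,G$ are evaluated at $v$. Note that $r\ge R\ge\varrho$.

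Suppose the first branch is taken. By Lemma 2(a), either $r>(1+\zeta/2)R$ or $\|d\|>\zeta R$. Lemma 2(b) then gives

$$\pi\ge(1+\zeta^2\varrho/2)R=(1+\nu)R^+.$$

The outer induction hypothesis therefore applies throughout $U(v)$. Lemma 3(i) gives an error of at most $\varrho a_m/2$, and hence an $a_m$-estimate.

If the first branch is not taken, then $\|d\|\le a_0r$. For $R\ge1/\alpha$, this follows from $\|d\|\le1\le r/R$. For $R<1/\alpha$, it follows from

$$\lambda^2\|d\|^2\le\|G\|^2-r^2\le3\zeta R^2=\lambda^2\alpha^2R^2.$$

When $m=0$, the claim follows from $\|G-g\|\le a_0r/2$.

When $m\ge1$, the first recursive call is valid because $R_m\ge R_{m-1}$. The second is valid because Lemma 2(c) and the choice of $N$ give

$$S(v+z)\ge R_m-\frac{2R\alpha\sigma^{m-1}}N\ge R_m-R\nu(1-\sigma)\sigma^{m-1}=R_{m-1}.$$

Lemma 4 completes this induction.

*Step 2: Correctness of Recover.* Consider chains $x_0=x$, $x_{k+1}\in U(x_k)$. By Lemma 2(d), all their points have $r(x_k)\ge\varrho$, and $S(x_N)\ge(1+\nu)R\ge R_m$. Smoothness gives $r(x_N)\le2R+1+N$. By Step 1, the error of $O_N$ at $x_N$ is at most

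$$(1+M)a_m(2R+1+N)\le(1+M)(N+3)\sigma^m\le\delta_N.$$

Backward induction with Lemma 3(i) shows that $O_k$ has error at most $\delta_k$ at the end of every chain of length $k$. The case $k=0$ is the claim.

*Step 3: Query count.* Let $W$ denote a universal polynomial as in the statement, which may grow from line to line. Both $N$ and the nesting depth of Recover are at most $W$. By the minimality of $m$, each nesting reduces the requested tolerance by a factor of at most $e^W$. Hence all tolerances in the computation are at least $\delta e^{-W}$, and every $m$ is at most $W\log(2/\delta)$.

One execution of Recover, excluding its nested executions, has at most $N+1$ layers of Pull and one binary recursion of depth $m$. By Lemma 3, it makes at most $(2/\delta)^W$ queries and nested calls. Raising this bound to the nesting depth proves the lemma. ∎

*Proof of Theorem 3(a):* By Lemma 2(a), $\|G-g\|=\lambda\|d\|\le\min\{\lambda,\|G\|\}$. The first line of Main is therefore correct.

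Otherwise $r>0$ and $r+\lambda\|d\|>\epsilon$. Thus $r>\epsilon/2$ or $\|d\|>\epsilon$, and in both cases $\pi\ge\epsilon^2/2$. It follows that

$$\pi-\varrho/q\ge3\epsilon^2/8\ge(1+\nu)\varrho.$$

Lemma 5 supplies the estimator required by Lemma 3(ii), so the output has error at most $3\sqrt\eta=\epsilon$.

In this case $q\ge\lambda>\epsilon$, so $1/\lambda\le1/\epsilon$ and $1/\varrho\le8/\epsilon^3$. Also $\chi=(1-3\beta)/(1-2\beta)\ge1-3\beta$. Lemmas 3 and 5 now give the stated query bound. Recovering every client's gradient and applying (2) gives $\mathcal E\le\epsilon L\phi$ for every $\epsilon\in(0,1)$. ∎
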